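# A Sharp Limit on Undersized Capacitors in Droop-Controlled DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad hoc dc microgrids are stabilized by giving each constant power load a capacitance above $\tau p/v^2$, where $\tau$ is the line time constant. This rule is known to be necessary for the worst network. We ask how far it can be relaxed in the best one. Suppose that all line time constants are at least $\tau$, and that each of $n_l$ loads has at most a fraction $\kappa<1$ of this capacitance. We prove that $n_s$ droop sources, with or without local integral control, cannot stabilize any network whose highest $LC$ resonance frequency is below an explicit threshold. For many loads per source the threshold is asymptotic to $2(1-\kappa)n_l/(\pi\kappa\tau n_s)$. When $n_s$ divides $n_l$, stars with tuned loads and lines show that the threshold is exact. We also bound from below the voltage excursion that any source controller needs to recover from a disturbance, in the linearization of a network with one cable type at a high-voltage equilibrium. This bound is attained by stabilizable single-source stars.

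## I. Introduction

A microgrid that villagers assemble from a kit must work however it is wired, and every unit in the kit pays for this guarantee. Belk, Inam, Perreault, and Turitsyn [1] proposed two kinds of design rule for such networks. A *loading rule* bounds the product $p_\Sigma R_\Sigma$ of total load and total line resistance. A *capacitor rule* requires $C_k>\tau_{\max}p_k/v_{\min}^2$ at every load. Both are derived for the least favorable topology, and [1] asks whether restricting the topology gives more flexible conditions.

For the loading rule the answer is easy. In a star around an ideal source the branches are independent, so $p_\Sigma R_\Sigma$ can grow as the square of the number of loads. The capacitor rule is harder, because a droop source adds damping, and a well-chosen network can carry that damping to the loads. This raises three questions:

1. how many loads with undersized capacitors one droop source can stabilize, over *all* topologies and gains,
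2. whether the two rules can be relaxed at the same time, and
3. whether a more elaborate source controller removes the limitation.

Earlier work addresses the worst case or a given network. Cavanagh, Belk, and Turitsyn [2, Lemma 5] show that the capacitor rule is necessary by considering a two-bus network with an ideal source, and they leave restricted topologies open. Shunt capacitors are used for stabilization in [3], and topology-independent certificates for more general loads are given in [4], [5]. Sun et al. [6] give sufficient conditions under which tunable sources compensate for nonpassive loads across resistive lines. The closest best-case result that we know is the classical one for a single tunnel diode, whose equivalent circuit is that of one line and one load. A series resistor can stabilize a negative conductance $-g$ only if $C>Lg^2$ [7]. Smilen and Youla [8] treat general passive terminations of the same single device.

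In this paper we extend the condition $C>Lg^2$ to every network of undersized loads and droop sources in the model of [1]. The result is Eq. (10), and it is exact whenever the number of loads per source is an integer. For radial single-source networks with equal loads, comparable lines, and bounded load degree, it yields the trade-off (14) between the two rules. A star with staggered line lengths attains this trade-off up to a constant factor, provided each line is lightly loaded. Eq. (17) covers arbitrary source controllers for one cable type. All results concern small-signal behavior near an equilibrium.

## II. Models and Notation

### A. Lines, Loads, and Sources

We use the model of [1]. The network is a connected graph with $n_l\ge1$ load buses and $n_s\ge1$ source buses. Its incidence matrix is split by columns as $\nabla=[\nabla_l,\nabla_s]$. Line $\alpha$ has resistance $R_\alpha>0$ and inductance $L_\alpha=\tau_\alpha R_\alpha$. Load $k$ draws power $p_k$ in parallel with a capacitance $C_k>0$. At an equilibrium with positive voltages $v_k^*$, its incremental conductance is $-g_k$, where $g_k=p_k/(v_k^*)^2$.

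Let $R,L,C,G$ be the corresponding diagonal matrices. To first order, deviations from the equilibrium satisfy

$$L\dot i=-Ri+\nabla_lv_l+\nabla_sv_s,\qquad C\dot v_l=Gv_l-\nabla_l^\top i. \tag{1}$$

A *droop source* has a resistance $r_k>0$ and obeys

$$v_k=u_k-r_k(\nabla^\top i)_k,\qquad\text{with either}\quad u_k\equiv0\quad\text{or}\quad C_u\dot u_k=-v_k/r_k. \tag{2}$$

The second option is the local integral control of [1], with $C_u>0$ arbitrary.

### B. Undersized Capacitors

Throughout, we assume that for some $\tau>0$ and $0<\kappa<1$,

$$\tau_\alpha\ge\tau\ \text{ for all lines},\qquad C_k\le\kappa\tau g_k\ \text{ for all loads}. \tag{3}$$

We define the rates

$$a=\frac1\tau,\qquad b=\frac1{\kappa\tau},\qquad\gamma=\frac{b-a}2,\qquad\beta=\frac{b+a}2,$$

so that $\beta^2-\gamma^2=ab$ and $4\gamma^2/(ab)=(1-\kappa)^2/\kappa$. We also write $b_k=g_k/C_k\ge b$ and $B=\mathrm{diag}[b_k]$. A scalar added to a matrix stands for that multiple of the identity, and $j=\sqrt{-1}$.

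### C. Resonance Frequencies

The positive definite matrix

$$\Lambda=C^{-1/2}\nabla_l^\top L^{-1}\nabla_lC^{-1/2}$$

describes the lossless $LC$ network with the sources shorted. Its highest resonance frequency is $\Omega=\lambda_{\max}(\Lambda)^{1/2}$. Its diagonal entries $\Omega_k^2=C_k^{-1}\sum_{\alpha\ni k}L_\alpha^{-1}$ depend only on load $k$ and the lines attached to it. The inequality $(x-y)^2\le2x^2+2y^2$ gives

$$\Omega^2\le2\max_k\Omega_k^2. \tag{4}$$

## III. Dynamics and Instability

In this section we assume (3) and suppose that (1)–(2) has no eigenvalue with positive real part. We estimate the phase of the characteristic polynomial in two ways. Stability forces each load to contribute some phase lag, while the structure of the network allows only a bounded lag per source.

### A. Energy Coordinates

For each source with an integrator, append the current $u_k/r_k$ to $i$. Call the resulting vector $\tilde i\in\mathbb R^N$. Connectedness gives $N\ge n_l$. Put

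$$\tilde L=\mathrm{diag}(L,r_k^2C_u),\quad\tilde R=\mathrm{diag}(R,0),\quad\tilde\nabla_l=\begin{bmatrix}\nabla_l\\0\end{bmatrix},\quad\tilde\nabla_s=\begin{bmatrix}\nabla_s\\-I\end{bmatrix},$$

where only the rows of $-I$ belonging to sources with integrators are kept. With $r=\mathrm{diag}[r_k]$, Eqs. (1)–(2) give $v_s=-r\tilde\nabla_s^\top\tilde i$ and

$$\tilde L\,\dot{\tilde i}=-(\tilde R+\tilde\nabla_sr\tilde\nabla_s^\top)\tilde i+\tilde\nabla_lv_l .$$

In the coordinates $(\tilde L^{1/2}\tilde i,\,C^{1/2}v_l)$ the state matrix is therefore

$$A=\begin{bmatrix}-D&F\\-F^\top&B\end{bmatrix},\qquad F^\top F=\Lambda .$$

Here $D$ is $\mathrm{diag}(1/\tau_\alpha,0)$ plus a positive semidefinite matrix of rank at most $n_s$. After an orthogonal change of the current coordinates, $D$ is diagonal with entries $d_1\ge\dots\ge d_N\ge0$. By (3), the number $q$ of entries that exceed $a$ satisfies $q\le n_s$.

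### B. Real Eigenvalues

Let $\chi(s)=\det(s-A)$. For $x\ge0$ we have $\chi(-x)=\det(-x-B)\det Z(x)$, where

$$Z(x)=D-x-F(x+B)^{-1}F^\top .$$

The last term has rank at most $n_l$. Hence, for $\nu\le N-n_l$, the $\nu$th largest eigenvalue of $Z(x)$ is at least $d_{\nu+n_l}-x$. This eigenvalue tends to $-\infty$ as $x\to\infty$, so it vanishes at some point

$$x_\nu\ge d_{\nu+n_l},\qquad \nu=1,\dots,N-n_l. \tag{5}$$

If $t$ of these points coincide, then $Z$ has nullity at least $t$ there, and $\det Z$ vanishes to order at least $t$. The numbers $-x_\nu$ thus account for $N-n_l$ roots of $\chi$, counted with multiplicity. The remaining $2n_l$ roots are real or occur in conjugate pairs.

### C. The Phase Lag Required by Stability

Take any $\omega>0$ with $\omega^2+\beta^2>\Omega^2$, and set

$$s=\gamma+j\omega,\qquad\theta=\arctan(\gamma/\omega),\qquad\psi=\arg(s+a)=\arctan(\omega/\beta).$$

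Define the *lag* of a root $\zeta$ as $\pi/2-\arg(s-\zeta)$. The argument is taken in $(-\pi/2,\pi/2)$, which is possible because $\operatorname{Re}\zeta\le0$. The total lag $\delta$ of all roots is continuous in $\omega$ and tends to $0$ as $\omega\to\infty$.

A real root $-x$ has lag $\ell(x)=\arctan((\gamma+x)/\omega)$. This increases with $x$ and is at least $\theta$. A pair $-x\pm jy$ contributes the factor $(s+x)^2+y^2$. Adding $y^2$ to a number in the upper half-plane decreases its argument, so the pair has lag at least $2\ell(x)\ge2\theta$. Together with (5), this gives

$$\delta\ge2n_l\theta+\sum_{\nu>n_l}\ell(d_\nu). \tag{6}$$

### D. The Phase Lag Available from the Sources

Split $D=\mathrm{diag}(D_1,D_2)$ after its first $q$ entries, and split the rows of $F$ into $F_1,F_2$ in the same way. Consider the complex symmetric matrix

$$H=\begin{bmatrix}\dfrac{s+D_1}{s+a}&F_1\\[2mm]F_1^\top&-(s+a)\left[s-B+F_2^\top(s+D_2)^{-1}F_2\right]\end{bmatrix}.$$

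It is obtained from $s-A$ by taking the Schur complement of $s+D_2$, dividing the first block row by $s+a$, and multiplying the last block column by $-(s+a)$. Consequently,

$$\det H=(-1)^{n_l}\,\frac{(s+a)^{n_l-q}\,\chi(s)}{\prod_{\nu>q}(s+d_\nu)}. \tag{7}$$

Our choice of $s$ gives $-(s+a)(s-b)=\omega^2+\beta^2$. We can therefore write

$$H=\begin{bmatrix}I&F_1\\F_1^\top&\omega^2+\beta^2-F_2^\top F_2\end{bmatrix}+\begin{bmatrix}\dfrac{D_1-a}{s+a}&0\\0&(s+a)(B-b)-F_2^\top\dfrac{a-D_2}{s+D_2}F_2\end{bmatrix}.$$

The first matrix is real and positive definite, since its Schur complement is $\omega^2+\beta^2-\Lambda\succ0$. The second is a sum of real positive semidefinite matrices multiplied by scalars of three kinds:

- $1/(s+a)$, with argument $-\psi$, multiplying a matrix of rank $q$;
- $s+a$, with argument $\psi$;
- $-1/(s+d_\nu)$ for $\nu>q$, with argument in $(\pi/2,\pi-\psi]$.

It follows that $x^\top Hx$ is nonzero with argument in $(-\psi,\pi-\psi)$ for every real $x\ne0$. It also follows that $\operatorname{Im}H$ has at most $q$ negative eigenvalues.

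We now use the phases of a sectorial matrix (see [9]), which are easy to construct here. Write $H=e^{j(\pi/2-\psi)}(U+jV)$ with $U,V$ real symmetric. Then $U\succ0$, and simultaneous diagonalization gives a real invertible $T$ with

$$H=T^\top\mathrm{diag}[e^{j\vartheta_\nu}]\,T,\qquad\vartheta_\nu=\frac\pi2-\psi+\arctan\lambda_\nu(U^{-1}V)\in(-\psi,\pi-\psi).$$

By Sylvester's law of inertia applied to $\operatorname{Im}H$, at most $q$ of the phases are negative. Hence

$$\sum_\nu\vartheta_\nu\ge-n_s\psi. \tag{8}$$

The phases are continuous in $\omega$ and are unchanged by real congruence. As $\omega\to\infty$, the congruence of $H$ by $\mathrm{diag}(I,I/\omega)$ tends to the identity, and $\psi\to\pi/2$. Thus all phases tend to $0$. Taking arguments in (7) gives

$$\sum_\nu\vartheta_\nu=-\delta-(n_l-q)\ell(a)+\sum_{\nu>q}\ell(d_\nu)$$

modulo $2\pi$. Both sides are continuous and vanish at infinity, so the equality is exact. Inserting (6), we find

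$$\sum_\nu\vartheta_\nu\le-2n_l\theta+\sum_{\nu>q}\big[\ell(d_\nu)-\ell(a)\big]-\sum_{\nu>n_l}\big[\ell(d_\nu)-\ell(a)\big]\le-2n_l\theta .$$

The last step holds because the brackets with $\nu>q$ are exactly the nonpositive ones. By (8), we conclude that $2n_l\theta\le n_s\psi$.

Since $\theta$ decreases and $\psi$ increases with $\omega$, this means $\omega\ge\omega_*$, where $\omega_*$ is the unique positive solution of

$$2n_l\arctan\frac\gamma{\omega_*}=n_s\arctan\frac{\omega_*}\beta. \tag{9}$$

This holds for every $\omega>0$ with $\omega^2+\beta^2>\Omega^2$. In summary, we have proved the following.

**Theorem 1.** *Consider any network with droop sources (2) that satisfies (3). If its linearization has no eigenvalue with positive real part, then*

$$\Omega\ \ge\ \Omega_*:=\sqrt{\beta^2+\omega_*^2}. \tag{10}$$

For $n_l=n_s$, Eq. (9) gives $\Omega_*=b$. With one line and one load of capacitance $C=\kappa\tau g$, this is the classical condition $C\ge Lg^2$.

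In general, $\beta>\gamma$ gives $\psi<\pi/2-\theta$, so $(2n_l+n_s)\theta<n_s\pi/2$ at $\omega_*$. Since $\Omega_*>\gamma/\sin\theta>\gamma/\theta$ there,

$$\Omega_*>\frac{4\gamma}\pi\,\frac{n_l}{n_s}=\frac2\pi\,\frac{1-\kappa}{\kappa\tau}\,\frac{n_l}{n_s}. \tag{11}$$

As $n_l/n_s\to\infty$ with $\tau$ and $\kappa$ fixed, $\omega_*\to\infty$, and (9) shows that the ratio of the two sides of (11) tends to $1$.

## IV. Design Constraints

We first show that (10) is exact, and then express it in terms of individual units.

Both constructions in this section are stars with the source at the center, $\tau_\alpha=\tau$, and $C_k=\kappa\tau g_k$. In the variable $z=s-\gamma$ we have $(s+a)(s-b)=z^2-\beta^2$. Branch $k$ then has admittance $(z-\beta)/[L_k(z^2-\beta^2+\Omega_k^2)]$. With $u\equiv0$, the characteristic polynomial is

$$P(z)=P_0(z)\left[1+\sum_k\frac{r(z-\beta)}{L_k(z^2-\beta^2+\Omega_k^2)}\right],\qquad P_0(z)=\prod_k(z^2-\beta^2+\Omega_k^2). \tag{12}$$

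Any positive values $g_k$ come from an equilibrium of the nonlinear model with source voltage $v_{\rm ref}$. It suffices to take $v_k^*=v_{\rm ref}/(1+g_kR_k)$ and $p_k=g_k(v_k^*)^2$.

With the integrator, the characteristic polynomial becomes $sP+P_0/(rC_u)$. Suppose that the star is asymptotically stable without it and that all $g_kR_k=ab/\Omega_k^2$ are below $1$. Then $P$ and $P_0$ are positive at $s=0$, so the new root is negative for large $C_u$. The other roots remain stable by continuity. It therefore suffices to treat $u\equiv0$.

### A. Networks That Attain the Threshold

Let $n=n_l/n_s$ be an integer, and let $\Omega'>\Omega_*$. We place all eigenvalues at one point, a familiar device in optimal damping [10]. Put $\omega'=(\Omega'^2-\beta^2)^{1/2}$ and

$$h=\omega'\tan\left(\frac1{2n}\arctan\frac{\omega'}\beta\right).$$

This expression increases with $\omega'$ and equals $\gamma$ at $\omega_*$, so $h>\gamma$. Define $0<\omega_1<\dots<\omega_n$ by

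$$2n\arctan(\omega_k/h)+\arctan(\omega_k/\beta)=k\pi .$$

The left side increases from $0$ to $(n+\frac12)\pi$, so these numbers exist. Our choice of $h$ gives $\omega_n=\omega'$.

Expand in partial fractions, with real polynomials $N_k$ of degree at most one:

$$\frac{(z+h)^{2n}}{\prod_k(z^2+\omega_k^2)}=1+\sum_k\frac{N_k(z)}{z^2+\omega_k^2},\qquad N_k(j\omega_k)=\frac{(h+j\omega_k)^{2n}}{\prod_{\nu\ne k}(\omega_\nu^2-\omega_k^2)} .$$

In the last fraction, the numerator has argument $k\pi-\arctan(\omega_k/\beta)$ and the denominator has sign $(-1)^{k-1}$. Thus $N_k(j\omega_k)$ is a positive multiple of $j\omega_k-\beta$. This forces $N_k(z)=c_k(z-\beta)$ with $c_k>0$.

For any $r>0$, choose

$$L_k=\frac r{c_k},\qquad R_k=aL_k,\qquad C_k=\frac1{L_k(\omega_k^2+\beta^2)},\qquad g_k=bC_k .$$

Then (12) gives $P(z)=(z+h)^{2n}$, so every eigenvalue equals $\gamma-h<0$. Moreover, $\Omega=\Omega'$ and $g_kR_k=ab/(\omega_k^2+\beta^2)<1$.

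Finally, take $n_s$ copies of this star and join their sources in a path by lines with time constant $\tau$ and inductance $L_t$. These lines carry no equilibrium current and do not change $\Lambda$. At $1/L_t=0$ the state matrix is block triangular and stable, so it remains stable for large $L_t$.

**Theorem 2.** *Let $\tau>0$ and $0<\kappa<1$, and let $n_s$ divide $n_l$. For every $\Omega'>\Omega_*$ there is a radial network with equality throughout (3), with $\Omega=\Omega'$, and with an asymptotically stable equilibrium whose voltages all exceed $v_{\rm ref}/2$. This holds for pure droop and for sufficiently slow integral control.*

### B. The Trade-Off Between the Two Rules

Suppose now that the units come from a kit. All loads have capacitance $C=\kappa\tau g$ and satisfy $g_k\ge g$. For loads of equal power $p$ operating at or below $v_{\rm ref}$, one may take $g=p/v_{\rm ref}^2$. All lines have $\tau_\alpha\ge\tau$ and $R_\alpha\ge R_{\min}$. Define

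$$\Xi=\frac{(1-\kappa)^2}\kappa\,gR_{\min}\left(\frac{n_l}{n_s}\right)^2 .$$

If each load meets at most $d$ lines, then (4) gives $\Omega^2\le2d\,ab/(gR_{\min})$. By (10) and (11), stability with droop sources requires

$$\Xi<\pi^2d/2. \tag{13}$$

The degrees of the sources are not restricted.

In particular, consider a radial single-source network whose line resistances are within a factor of two of one another. Taking $R_{\min}$ to be the smallest of them, we have $R_\Sigma\le2n_lR_{\min}$. With $g_\Sigma=n_lg$, stability requires

$$g_\Sigma R_\Sigma<\pi^2d\,\frac\kappa{(1-\kappa)^2}. \tag{14}$$

This has the form of the loading rule in [1]. There, the total resistance enters because the users might connect all their cables in series. Eq. (14) shows that once the capacitors are undersized, the total resistance limits the load even in a star.

### C. A Star with Staggered Line Lengths

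The networks of Theorem 2 use tuned, generally unequal loads. We now show that (14) has the right order for equal loads. Equal lines would not work, because the modes in which two branches oscillate against each other would receive no damping.

Let $x_1,\dots,x_n$ be the zeros of the Hermite polynomial $\mathcal H_n$, which solves $\mathcal H_n''-2x\mathcal H_n'+2n\mathcal H_n=0$. The zeros are real, simple, symmetric about $0$, and smaller than $\sqrt{2n}$ in modulus [11, Ch. VI]. Take $n$ loads with $g_k=g$ and $C=\kappa\tau g$, and choose

$$R_k=R_0\rho_k,\qquad\rho_k=1+\frac{x_k}{3\sqrt{2n}}\in\left(\tfrac23,\tfrac43\right),\qquad r=\frac1{7n}\sqrt{\frac{\tau R_0}C}.$$

Then $R_\Sigma=nR_0$. We assume that

$$gR_0\le\frac1{200},\qquad g_\Sigma R_\Sigma\le\frac1{625}\,\frac\kappa{(1-\kappa)^2}. \tag{15}$$

Choose the unit of time so that $\tau R_0C=1$. Then $ab=gR_0$, and (15) gives $\gamma\le1/(50n)$ and $\beta\le1/10$. Put $\eta=1/7$ and

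$$y=\beta^2-z^2,\qquad\mu=\frac1n\sum_k\frac1{1-y\rho_k},\qquad S=\frac1n\sum_k\frac1{(1-y\rho_k)^2}.$$

Let $\rho=\mathrm{diag}[\rho_k]$ and $J=\mathbf 1\mathbf 1^\top/n$. Up to a positive factor, the polynomial (12) is

$$\big[1+\eta(z-\beta)\mu\big]\prod_k(1-y\rho_k)=\det\big[\rho z^2+\eta Jz+(1-\beta^2\rho-\eta\beta J)\big].$$

The first and last matrix coefficients are positive definite and the middle one is positive semidefinite. Hence all roots are nonzero and satisfy $\operatorname{Re}z\le0$. The left side does not vanish at $z=j\omega$ for real $\omega\ne0$, because $\mu$ is then real and the $\rho_k$ are distinct. The roots thus have the form $-h_\nu+jt_\nu$ with $h_\nu>0$, and

$$\Upsilon(\omega):=\frac d{d\omega}\arg P(j\omega)=\sum_\nu\frac{h_\nu}{h_\nu^2+(\omega-t_\nu)^2}$$

satisfies $\Upsilon(t_\nu)\ge1/h_\nu$. It suffices to prove $\Upsilon\le46n$, since this gives $h_\nu>\gamma$ for all $\nu$.

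By continuity we may avoid the poles of $\mu$. We have $y=\beta^2+\omega^2$ and $y\,d\mu/dy=S-\mu$. Differentiating the argument of $1+\eta(j\omega-\beta)\mu$ gives

$$\Upsilon=\eta\,\frac{\mu(1-\eta\beta\mu)+2(\omega^2/y)(S-\mu)}{1-2\eta\beta\mu+\eta^2y\mu^2}\le\frac{\eta(|\mu|+2S)}{1-2\eta\beta\mu+\eta^2y\mu^2}.$$

If $y\le3/8$, then $1\le\mu\le2$ and $S\le4$, so $\Upsilon<2$.

For $y>3/8$, put $\Delta=1+\eta^2y\mu^2$. Then $\eta|\mu|\le\Delta/(2\sqrt y)\le0.82\Delta$, and the denominator is at least $0.83\Delta$. We bound $S$ in two cases.

1. If $y\notin[3/4,3/2]$, all terms of $\mu$ have the same sign, so $S\le n\mu^2$. Hence $2\eta S\le2n\Delta/(\eta y)\le37.34\,n\Delta$.

2. If $y\in[3/4,3/2]$, put $x=3\sqrt{2n}\,(1/y-1)$, so that $|x|\le\sqrt{2n}$. Let $f=\mathcal H_n'(x)/\mathcal H_n(x)$. The differential equation gives
$$\sum_k(x-x_k)^{-2}=f^2-2xf+2n\le\big(|f|+\sqrt{2n}\big)^2 .$$
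Since $1-y\rho_k=y(x-x_k)/(3\sqrt{2n})$, this says that $S\le n(|\mu|+6/y)^2$. By the Cauchy–Schwarz inequality,
$$2\eta S\le2\eta n\left(\frac1{\eta^2y}+\frac{36}{y^2}\right)\Delta\le37\,n\Delta .$$

In both cases $\Upsilon\le(37.34n+0.82)/0.83<46n$, as required.

**Theorem 3.** *For every $n\ge1$ and $0<\kappa<1$, the staggered star is asymptotically stable whenever (15) holds, with pure droop or sufficiently slow integral control. Its loads have equal $g_k$ and $C_k$, its line resistances are within a factor of two, and its equilibrium voltages exceed $0.99\,v_{\rm ref}$.*

## V. Arbitrary Source Control

Theorem 1 applies to the sources (2). Any other controller, including the coordinated secondary control of [1], acts on the network through some signal $v_s(t)$. We therefore treat $v_s$ as a free input of (1). In addition to (3), we assume that:

1. there is one cable type, so $\tau_\alpha=\tau$;
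2. the equilibrium is a high-voltage one, meaning $\nabla_l^\top R^{-1}\nabla_l-G\succ0$;
3. the system (1) is stabilizable from $v_s$, since otherwise no controller stabilizes it.

Control energy is known to grow exponentially in networks with few inputs and suitably confined spectra [12], [13]. Products over unstable poles are also a classical source of performance limits [14]. Our first step is a standard Gramian calculation of this kind. The second reduces the resulting product to data of the individual buses.

### A. The Cost of Recovery

Eliminating the currents from (1) and setting $\xi=C^{1/2}v_l$ gives

$$\ddot\xi-\Gamma\dot\xi+K\xi=-C^{-1/2}\nabla_l^\top L^{-1}\nabla_sv_s,$$

where $\Gamma=B-a\succ0$ and $K=\Lambda-aB\succ0$. Write this as $\dot x=\mathcal Ax+Ev_s$ with $x=(\xi,\dot\xi)$. Every eigenvalue solves $s^2-\bar\Gamma s+\bar K=0$ for Rayleigh quotients $\bar\Gamma,\bar K>0$. Hence $0<\operatorname{Re}s<\max_kb_k$.

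Since all modes are unstable, stabilizability implies that the Gramian

$$W=\int_0^\infty e^{-\mathcal At}EE^\top e^{-\mathcal A^\top t}\,dt$$

is positive definite. It satisfies $\mathcal AW+W\mathcal A^\top=EE^\top$. If a square-integrable input keeps $x$ bounded, then $x(0)=-\int_0^\infty e^{-\mathcal At}Ev_s\,dt$. The least possible value of $\int_0^\infty|v_s|^2dt$ is therefore $x(0)^\top W^{-1}x(0)$. It is attained by the stabilizing feedback $v_s=-E^\top W^{-1}x$.

Fix $\sigma\ge\max_kb_k$ and $\varepsilon>0$. Suppose that for $t\le0$ one source voltage deviates by $\varepsilon e^{\sigma t}$, the others are held fixed, and control begins at $t=0$. The disturbance has energy $\varepsilon^2/(2\sigma)$. Its forced response at $t=0$ is $\varepsilon$ times a column of $X=(\sigma-\mathcal A)^{-1}E$. The load admittances $\sigma C_k-g_k$ are nonnegative, so by the maximum principle no load voltage has yet deviated by more than $\varepsilon$.

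Let $\Theta=I+E^\top W^{-1}X$. The Lyapunov equation and $\mathcal AX=\sigma X-E$ give

$$\Theta^\top\Theta=I+2\sigma X^\top W^{-1}X,$$

$$\det\Theta=\frac{\det(\sigma-\mathcal A+EE^\top W^{-1})}{\det(\sigma-\mathcal A)}=\frac{\det(\sigma+\mathcal A)}{\det(\sigma-\mathcal A)} .$$

By Hadamard's inequality, some diagonal entry of $\Theta^\top\Theta$ is at least $|\det\Theta|^{2/n_s}$. For a disturbance at that source, the ratio of recovery energy to disturbance energy is at least $|\det\Theta|^{2/n_s}-1$. For $n_s=1$ this is the exact minimum.

### B. Reduction to Individual Buses

Put $Q(t)=\sigma^2+K+t\sigma\Gamma$, so that $\det\Theta=\det Q(1)/\det Q(-1)$. For $t\ge-1$ we have

$$Q(t)\succeq Q(-1)=(\sigma+a)(\sigma-B)+\Lambda\succ0 .$$

A positive definite matrix satisfies $(Q^{-1})_{kk}\ge1/Q_{kk}$. Therefore

$$\frac d{dt}\ln\det Q=\sigma\sum_k\Gamma_{kk}(Q^{-1})_{kk}\ge\frac d{dt}\sum_k\ln Q_{kk}.$$

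Integrating over $[-1,1]$ yields

$$\det\Theta\ \ge\ M(\sigma):=\prod_k\frac{\Omega_k^2+(\sigma-a)(\sigma+b_k)}{\Omega_k^2+(\sigma+a)(\sigma-b_k)}. \tag{16}$$

Equality holds for a star centered at the source, where $Q$ is diagonal.

**Theorem 4.** *Assume (3) and conditions 1–3 of this section, and let $\sigma\ge\max_kb_k$. There is a source such that, after the disturbance above at that source, every input that keeps the state of (1) bounded satisfies*

$$\int_0^\infty|v_s|^2\,dt\ \ge\ \big(M(\sigma)^{2/n_s}-1\big)\int_{-\infty}^0|v_s|^2\,dt. \tag{17}$$

*For a star centered at a single source, some stabilizing input achieves equality.*

For the kit of Section IV-B, let $d$ now bound only the *average* number of lines at a load. Choose $\sigma^2=d/(\tau R_{\min}C)$, which is at least the average of the $\Omega_k^2$. This choice is admissible if $\tau R_{\min}g_k^2\le dC$ for all $k$. Using $\ln\frac{1+t}{1-t}\ge2t$ and Jensen's inequality, we obtain

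$$\frac{\ln M(\sigma)}{n_s}\ge\frac1{n_s}\sum_k\frac{2\sigma(b-a)}{\Omega_k^2+\sigma^2}\ge\frac{n_l(b-a)}{n_s\sigma}=\sqrt{\Xi/d}. \tag{18}$$

The same number $\Xi$ thus governs both limits. For a fixed kit and fixed $d$, the cost of recovery grows exponentially with the number of loads per source.

## VI. Numerical Illustration

The simulation in [1] uses $v_{\rm ref}=48$ V, loads of $35.11$ W, and lines of $0.111$ ohm. These values give $gR_{\min}=1.69\times10^{-3}$. Suppose the capacitors are reduced to $\kappa=0.1$, so that $\Xi=0.0137\,(n_l/n_s)^2$.

If each load meets at most three lines, (13) shows that every network with 33 or more loads per source is unstable, whatever the gains in (2).

Next, take any radial network with one source and 100 loads, at a high-voltage equilibrium above $24$ V. If it is stabilizable at all, (18) applies with $d=2$. Recovery from the disturbance of Section V then needs a source excursion whose $L^2$ norm is more than 3900 times that of the disturbance.

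## VII. Conclusions and Path Forward

Planning the topology can relax the capacitor rule of [1], but only by a limited amount. For droop sources, Eq. (10) gives the limit in terms of the highest resonance frequency, and it is exact for an integer number of loads per source. For the radial kits of Section IV-B, Eq. (14) shows that the capacitor rule and the loading rule cannot both be relaxed by large factors. Under the assumptions of Section V, other source controllers pay the recovery cost (17).

Several questions remain open:

- What is the best constant between (14) and (15)? The present gap is large, and we have not optimized the construction.
- What is the exact threshold when $n_s$ does not divide $n_l$?
- How does the threshold change if a source may present any passive impedance, as in [8]?
- How much is gained from capacitor series resistance and finite load bandwidth, both of which the model omits?
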